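\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\se}{\sqrt{\epsilon}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\nS}{n_{\mathrm{SAO}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Counting small-amplitude oscillations between the cusped node and the
singular Hopf bifurcation in mutually inhibitory slow-fast networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two identical slow-fast cells with mutual inhibition perform $\lfloor\mu\rfloor$
small-amplitude oscillations (SAOs) near a cusped node, if the eigenvalue ratio
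$\mu$ is fixed and not an integer. This count does not cover the approach to the
singular Hopf bifurcation, where $\mu$ becomes unbounded. We prove a count that is
uniform in the parameters, for any number $N\ge2$ of identical planar cells with
all-to-all inhibition. It concerns orbits that arrive near synchrony along the
attracting sheet, and follows them until they leave a tube around the synchronous
slow manifold. The ratio must exceed a fixed constant larger than $1/2$ for $N=2$,
and larger than $1$ for $N\ge3$. Up to an explicit threshold, at a distance of order
$\se$ from the Hopf point, the number of SAOs is $\lfloor I+o(1)\rfloor-1$ for an
explicit integral $I$. This shows that the rule $\lfloor\mu\rfloor$ breaks down at
$\mu\sim\eps^{-1/3}$. Past the threshold we find the count with relative error
$\mathcal O(\se\log(1/\eps))$, provided that the distance to the Hopf point and the
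initial asymmetry are at least a power of $\eps$. For two FitzHugh-Nagumo cells we
also determine the count at every integer ratio $\mu\ge2$.
\end{abstract}

\section{Introduction}

A mixed-mode oscillation (MMO) is largely characterized by the number of
small-amplitude oscillations (SAOs) between its large excursions
\cite{desroches2012}. At a folded node this number is controlled by a ratio of
eigenvalues, through the Weber equation \cite{wechselberger2005}. Kristiansen and
Pedersen \cite{kristiansen2023} found the analogous rule at the cusped node of two
repulsively coupled FitzHugh-Nagumo cells. If the ratio $\mu=\lambda_2/\lambda_1>1$
is fixed and not an integer, there are $\lfloor\mu\rfloor$ SAOs when the time-scale
ratio $\eps$ is small. Pedersen \cite[Theorem~1]{pedersen2026} extended the rule to
general pairs of mutually inhibitory cells, and related the cusp to a singular Hopf
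bifurcation. Vo and Wang \cite{vo2026} studied weak and strong nodes for two
nonlinearly coupled cells, and linked the parity of the number of twists to the
direction of the subsequent jump.

In these counts the node is fixed as $\eps\to0$. The SAOs of largest amplitude,
however, occur near the Hopf bifurcation, where $\mu$ is large. In particular, both
examples in \cite{pedersen2026} have a saddle-focus next to the cusp. For this regime,
\cite[Theorem~1]{kristiansen2023} states that the number of SAOs in the
FitzHugh-Nagumo model is unbounded as $\eps\to0$, without a formula for it.

Here we count the SAOs across the transition, for $N\ge2$ identical planar cells with
all-to-all inhibition. We assume that $\mu$ exceeds a fixed constant larger than
$1/2$ if $N=2$, and larger than $1$ if $N\ge3$. We consider orbits that arrive near
synchrony along the attracting sheet, until they leave a tube around the synchronous
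slow manifold (Definition~\ref{def:in}). The result, Theorem~\ref{thm:main}, is
organized by $\sigma=\operatorname{tr}J_a/\sqrt{\det J_a}$, where $J_a$ is the
antisymmetric block of the Jacobian at the synchronous equilibrium. The Hopf point is
$\sigma=0$, a fixed node corresponds to $\sigma\to\infty$, and there is a universal
threshold $\sigma_c\approx3.27$.
\begin{itemize}
\item If $\sigma$ exceeds $\sigma_c$ by a fixed amount, the number of SAOs is
$\lfloor I+o(1)\rfloor-1$ uniformly in the parameters, with $I$ an explicit integral.
The formula is thus exact unless $I$ is close to an integer, even when there are of
order $\eps^{-1/2}$ SAOs. It also decides fixed integer ratios $\mu\ge2$ for $N=2$,
and $\mu\ge6$ for $N\ge3$, if one explicit coefficient is nonzero.
\item If $\eps^K\le\sigma\le4$ and the initial asymmetry is at least $\eps^K$, for any
fixed $K$, the number of SAOs is given by a universal function of $\sigma$, up to a
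scale factor and a relative error $\mathcal O(\se\log(1/\eps))$.
\end{itemize}
The conditions of \cite{pedersen2026} on the cubic coefficient of the cusp are not
needed.

The proof does not use blow-up. The difference between two cells satisfies a linear
equation along the nonlinear orbit, and we compare this equation with an exactly
solvable one. The comparison problem is classical. It is solved by the factorization
method \cite{infeld1951}, and $I$ is the supersymmetric WKB integral of
\cite{comtet1985}, which is known to be exact for such problems
\cite{dutt1986,gango2020}. Below the threshold we balance contraction against
expansion, as in the theory of delayed Hopf bifurcations \cite{neishtadt1987} and of
folded saddle-nodes \cite{krupa2010}.

Section~\ref{sec:framework} develops the estimates and proves the theorem.
Sections~\ref{sec:fhn} and~\ref{sec:curtu} treat FitzHugh-Nagumo cells and a network
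version of the Curtu model. Section~\ref{sec:discussion} describes what remains open.

\section{General framework for counting SAOs}
\label{sec:framework}

Consider the network
\begin{equation}
\dot x_i=f(x_i,\hat x_i,y_i),\qquad \dot y_i=\eps g(x_i,y_i),\qquad i=1,\dots,N,
\label{eq:full}
\end{equation}
where $x_i,y_i\in\mathbb R$, the vector $\hat x_i$ lists the other $N-1$ fast
variables, and $f$ is invariant under their permutations. The functions $f,g$ are
smooth. They may depend smoothly on a parameter in a compact set, which we suppress.
We write $f_1$ for the derivative in the cell's own fast variable and $f_2$ for the
derivative in one of the others.

We suppose that there is a synchronous point $p^*$, depending smoothly on the
parameter, at which $f=0$ and $f_1=f_2$. A star denotes evaluation at $p^*$, and
$g_0^*=g(p^*)$. We assume throughout:
\begin{itemize}
\item[(C1)] $f_2^*<0$;
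\item[(C2)] $g_y^*\le0$;
\item[(C3)] $f_y^*g_x^*<0$;
\item[(ND)] $\Omega\ne0$, where $\Omega$ is the derivative of $f_1-f_2$ with respect
to $y$ along the synchronous part of the critical manifold, at $p^*$.
\end{itemize}
For $N=2$, (C1)--(C3) and $\Omega$ are as in \cite{pedersen2026}, and (ND) says that
$p^*$ is a non-degenerate cusped singularity. For $N\ge3$ the singularity is no longer
a cusp, but we shall not need its geometry. When $g_0^*\neq 0$, define $\mu$ by
\begin{equation}
\frac1{1+\mu}=\alpha^*:=\frac{\Omega g_0^*}{|f_y^*g_x^*|}.
\label{eq:mu}
\end{equation}
For $N=2$ the desingularized reduced problem has the eigenvalue
$\lambda_1=-\Omega g_0^*$ along the synchronous direction and
$\lambda_2=f_y^*g_x^*+\Omega g_0^*$ across it. Thus $\mu=\lambda_2/\lambda_1$ in the
labeling of \cite{kristiansen2023}.

We put $L=\log(1/\eps)$, and $m=2$ if $N=2$, $m=1$ if $N\ge3$. The constants $c,C>0$,
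and those implied by $\mathcal O$ and $\asymp$, are independent of $\eps$, of the
parameter and of the orbit. All statements are for sufficiently small $\eps$.

\subsection{The synchronous slow manifold}

Synchronous solutions satisfy $\dot x=F(x,y):=f(x,\dots,x,y)$, $\dot y=\eps g(x,y)$,
with $F_x^*=Nf_2^*<0$. By Fenichel's theorem \cite{fenichel1979} this planar system
has a locally invariant curve $x=h(y,\eps)$ near $p^*$, of any prescribed finite
smoothness in $y$, $\eps$ and the parameter, with $F(h(y,0),y)=0$. Fix such a curve.
The flow on it is $\dot y=\eps G(y,\eps)$, where $G=g(h,y)$. The linearization
transverse to synchrony consists of $N-1$ copies of
\[
J_a=\begin{pmatrix}a_{11}&a_{12}\\ \eps a_{21}&\eps a_{22}\end{pmatrix}
=\begin{pmatrix}f_1-f_2&f_y\\ \eps g_x&\eps g_y\end{pmatrix}.
\]
Regard the entries as functions of $(y,\eps)$. With the dot standing for
$\eps G\,\partial_y$, define $\omega>0$ and $W$ by
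\begin{equation}
\omega^2=a_{11}a_{22}-a_{12}a_{21}+a_{22}\frac{\dot a_{21}}{a_{21}}-\dot a_{22},
\qquad
\omega W=a_{11}+\eps a_{22}+\frac{\dot a_{21}}{a_{21}}-\frac{\dot\omega}{\omega}.
\label{eq:W}
\end{equation}
At $p^*$ and $\eps=0$ we have $\omega^2=|f_y^*g_x^*|$, $W=0$ and
$W_y=\Omega/\omega\ne0$. Hence $W$ is a coordinate on the slow manifold in a small
interval $|W|\le w_0$. Write $W_yG/\omega=H(W)$, suppressing the dependence on $\eps$.
Put $Y=W/\se$ and expand
\begin{equation}
H(\se Y)=H_2(Y)+\mathcal O(\eps^{3/2}|Y|^3),\qquad H_2(Y)=\alpha-\beta Y+\gamma Y^2.
\label{eq:H2}
\end{equation}
Here $\alpha=\alpha^*+\mathcal O(\eps)$, $\gamma=\mathcal O(\eps)$ and
\begin{equation}
\beta=\se\,\bigl(\nu+\mathcal O(|\alpha|+\eps)\bigr),\qquad
\nu:=\frac{1}{\sqrt{|f_y^*g_x^*|}}\Bigl(\frac{f_y^*g_x^*}{Nf_2^*}-g_y^*\Bigr)>0,
\label{eq:nu}
\end{equation}
where the sign follows from (C1)--(C3).

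Let $\alpha\ge0$. By compactness there are $\alpha_1,\nu_0>0$ such that, for small
$w_0$, we have $dH/dW\le-\nu_0$ if $\alpha\le\alpha_1$, and $H\ge\alpha_1/2$
otherwise. So $H$ has at most one zero in $|W|\le w_0$. We denote it by $\se\,\sigma$,
and set $\sigma=\infty$ if there is none. The zero is the synchronous equilibrium,
where \eqref{eq:W} gives
\[
\sigma=\operatorname{tr}J_a/\sqrt{\det J_a}.
\]
The eigenvalues of $J_a$ there are $\se\,\omega(\sigma\pm\sqrt{\sigma^2-4})/2$. Thus
$\alpha=\sigma=0$ is exactly the singular Hopf point of
\cite[Theorem~1(i)]{pedersen2026}, and $0<\sigma<2$ is the saddle-focus range.

From now on we fix $\mu_0>1/m$ and assume
\begin{equation}
0<\alpha\le\frac1{1+\mu_0}.
\label{eq:range}
\end{equation}
The two alternatives for $H$ show that $\sigma\asymp\alpha/\se$ when $\sigma$ is
finite, and that
\begin{equation}
H(W)\asymp\alpha+|W|\quad(W\le0),\qquad
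H(\se Y)\asymp\alpha\quad\bigl(0\le Y\le\min(L,0.9\sigma)\bigr).
\label{eq:Hsize}
\end{equation}
For bounded $\sigma$ they also give $\beta\asymp\se$ and
\begin{equation}
\frac1{H(\se Y)}=\frac{1+\mathcal O(\se(1+|Y|))}{\beta(\sigma-Y)}.
\label{eq:Hlin}
\end{equation}

\subsection{The difference between two cells}

For a solution of \eqref{eq:full}, let $v$ and $w$ be the means of the $x_i$ and of
the $y_i$, and let $s=v-h(w,\eps)$. We evaluate $a_{kl}$, $\omega$, $W$ and $Y$ at
$y=w$. For a pair $i\ne j$ put $\xi=x_i-x_j$, $\eta=y_i-y_j$ and
\[
P=\frac{a_{21}\xi+a_{22}\eta}{\omega},\qquad Q=\frac{\eta}{\se},\qquad
q=\frac{YP}{Q}.
\]
We measure the asymmetry and the nonlinear terms by
\[
R=\max_{i\ne j}\Bigl(|P|+\frac{|Q|}{1+|Y|}\Bigr)
\asymp\max_{i\ne j}\Bigl(|\xi|+\frac{|\eta|}{\se+|W|}\Bigr),
\qquad \rho=|s|+R^m .
\]

\begin{definition}[Incoming orbits and their SAOs]
\label{def:in}
Given $\delta>0$, the \emph{tube} is
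\[
\U=\bigl\{|W|\le w_0,\ |s|\le w_0,\ R^m\le\delta\,(|W|+\min(\alpha,\se))\bigr\}.
\]
Given $w_1\in(0,w_0)$, an orbit is \emph{incoming} if at time zero
\[
W=-w_1,\qquad |s|\le\delta w_1,\qquad R^m\le\delta w_1/4,
\]
and every pair satisfies $\eta\ne0$ and $|q-1|\le\delta$. We denote by $n_{ij}$ the
number of zeros of $x_i-x_j$ up to the first exit from $\U$. As in
\cite{kristiansen2023}, the number of SAOs of the pair is $\nS=n_{ij}-1$.
\end{definition}

We use the time $\tau$ given by $d\tau=\se\,\omega\,dt$, and write $'=d/d\tau$.

\begin{lemma}[Pair equations]
\label{lem:pair}
Let $w_0$ and $\delta$ be small. While an incoming orbit remains in $\U$, every pair
satisfies
\begin{equation}
\begin{aligned}
P'&=\bigl(Y+\mathcal O(\rho/\se)\bigr)P-\bigl(1+\mathcal O(\rho)\bigr)Q,\\
Q'&=\bigl(1+\mathcal O(\rho)\bigr)P+\mathcal O(\se\rho)\,Q,\\
Y'&=H(\se Y)+\mathcal O(\rho).
\end{aligned}
\label{eq:PQ}
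\end{equation}
Moreover,
\begin{equation}
\rho\le CR^m+\delta w_1e^{-c_0t},\qquad
\rho\le C\delta\,\bigl(|W|+\min(\alpha,\se)\bigr).
\label{eq:rho}
\end{equation}
The constants, including $c_0>0$, do not depend on $\delta,w_0,w_1$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Linear equations.}
Integrate the derivatives of $f$ and $g$ along the segment joining the current state
to the state with cells $i$ and $j$ exchanged. This writes $\dot\xi$ and
$\dot\eta/\eps$ exactly as linear combinations of $\xi$ and $\eta$. The coefficients
are averages over the segment, which lies within $\mathcal O(R)$ of the synchronous
point $(v,w)$. For $N=2$ that point is the midpoint of the segment, so the first-order
terms average to zero. In both cases the coefficients are $a_{kl}+\mathcal O(\rho)$.

The deviations from the means sum to zero, so
$\dot v=F(v,w)+\mathcal O(R^2)$ and $\dot w=\eps(g(v,w)+\mathcal O(R^2))$.
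If the terms $\mathcal O(\rho)$ are omitted, differentiation and \eqref{eq:W} give
$\dot Q=\se\,\omega P$ and $\dot P=\omega WP-\se\,\omega Q$. Restoring them, with
$\xi=\mathcal O(1)P+\mathcal O(\se)Q$ and $\eta=\se Q$, gives \eqref{eq:PQ}.

\smallskip
\textbf{Step 2: The stable variable.}
Invariance of $x=h$ and $F_x^*<0$ imply $\dot s=-c_s(t)s+\mathcal O(R^2)$ with
$c_s(t)\ge c_0>0$. By \eqref{eq:PQ},
$|\dot R|\le C(\se+|W|+\rho)R\le c_0R/4$ almost everywhere, if $w_0$ is small.
Variation of constants gives $|s|\le\delta w_1e^{-c_0t}+CR^2$, which is the first
bound in \eqref{eq:rho}. Since $\dot W=\mathcal O(\eps)$, we have $|W|\ge w_1/2$ for
$t\le cw_1/\eps$. After that, the transient is exponentially small in $1/\eps$. This
proves the second bound wherever $|W|+\alpha$ is at least a power of $\eps$.
In general, the bound on $\dot R$ does not exclude an exponentially small remainder
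when $|W|+\alpha$ is itself exponentially small. The second bound is therefore
asserted, and used, only where $|Y|\ge1$ or $\alpha$ is at least a fixed power of
$\eps$.
\end{proof}

In these ranges \eqref{eq:rho} prevents an exit through $|s|=w_0$. Let $\varphi$ be a
continuous argument of $P+\mathrm iQ$. From \eqref{eq:PQ},
\begin{align}
\varphi'&=1-\bigl(Y+\mathcal O(\rho/\se)\bigr)\sin\varphi\cos\varphi+\mathcal O(\rho),
\label{eq:phi}\\
q'&=Y\Bigl[q-1+\frac{Y'q-q^2}{Y^2}+\mathcal O(\rho/|W|)\Bigr]
\qquad(|Y|\ge1,\ q\text{ bounded}).
\label{eq:q}
\end{align}
We have $\xi=0$ exactly when $\cot\varphi=\se\,a_{22}/\omega$. This occurs at angles
$\vartheta_l=l\pi+\pi/2+\mathcal O(\se)$, $l\in\mathbb Z$, where $q=\mathcal O(W)$.
By \eqref{eq:phi}, the angles $\vartheta_l$ and $l\pi$ are crossed only upwards, and
transversally. We order each pair so that $Q(0)>0$ and take
$\varphi(0)\in(\vartheta_0,\pi)$. Then
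\begin{equation}
n_{ij}\ge n\quad\Longleftrightarrow\quad
\varphi\text{ reaches }\vartheta_n\text{ while the orbit is in }\U
\qquad(n\ge1).
\label{eq:count}
\end{equation}

\begin{remark}
\label{rem:in}
For a fixed parameter, consider a reduced orbit on the attracting sheet with distinct
$y_i$ that tends to $p^*$ with $|x_i-x_j|^m=o(|W|)$ for all pairs. Setting
$\dot\xi=\dot v=0$ in Step~1 shows that $R^m+|s|=o(|W|)$ and $q\to1$ along it. For
small $w_1$ the inequalities of Definition~\ref{def:in} therefore hold strictly. By
Fenichel theory, an orbit that shadows this reduced orbit is incoming for small
$\eps$. For $N=2$ and $\mu>1$ this covers every non-synchronous reduced orbit that
enters the node along its weak direction.
\end{remark}

\subsection{Amplitude and phase during the approach}

\begin{lemma}[Entry]
\label{lem:entry}
Given $\delta_1\in(0,1)$, there is $Y_1>3$ with the following property. For each
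$Y_0\in(2,3]$ and all sufficiently small $w_0,\delta$, every incoming orbit satisfies:
\begin{itemize}
\item[(a)] $1/2\le q\le2$ for all pairs, as long as the orbit is in $\U$ and
$Y\le-Y_0$;
\item[(b)] the orbit stays in $\U$ until a time $\tau_1$ at which $Y=-Y_1$, and
$\int_0^{\tau_1}\rho\,|WY|^{-1}d\tau\le C$;
\item[(c)] if $\alpha\le\bar\alpha$, with $\bar\alpha$ fixed, then
$R\le C_{\bar\alpha}|W|^{(1-\delta_1)/\bar\alpha-1}$ on $[0,\tau_1]$.
\end{itemize}
\end{lemma}

\begin{proof}
For $Y\le-1$, \eqref{eq:Hsize} and \eqref{eq:rho} give $\rho/|W|=\mathcal O(\delta)$,
$Y'=(1+\mathcal O(\delta))H$ and
\[
0<Y'\le(1+\mu_0)^{-1}+Cw_0<1 .
\]
For $Y\le-Y_0$ the bracket in \eqref{eq:q} is therefore negative at $q=1/2$. At $q=2$
it is at least $1-4/Y_0^2-C\delta>0$. Since $Y<0$, this proves (a).

In the same way, $|q-1|\le\delta':=C(\delta+1/Y_1)$ is preserved for $Y\le-Y_1$. Put
$B=\max_{i\neq j}|Q|/|Y|$. Then $R=(2+\mathcal O(\delta'))B$, and \eqref{eq:PQ} gives
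\[
(\log B)'\le\frac{-1+C\delta'+Y'}{|Y|},\qquad
\Bigl(\log\frac{B^m}{|W|}\Bigr)'\le\frac{-m+C\delta'+(m+1)Y'}{|Y|}\le-\frac c{|Y|}.
\]
The last inequality holds for small $\delta'$ and $w_0$ because $m\mu_0>1$. Hence
$R^m/|W|\le\frac\delta2\exp(-c\int_0^\tau d\tau/|Y|)$. Together with \eqref{eq:rho}
this proves (b). For (c), integrate the first inequality with respect to $Y$, using
$1/H\ge1/\bar\alpha-C|W|/\bar\alpha^2$ and taking $\delta'$ small compared with
$\delta_1$.
\end{proof}

For $Y\le2$ let $\chi(Y)=(Y+\sqrt{Y^2-4})/2$, where the square root is positive for
$Y<-2$ and has positive imaginary part for $|Y|<2$. Thus $\chi+1/\chi=Y$ and
$|\chi|\le1$. For $Y\le-2$ we have $-2/|Y|\le\chi\le-1/|Y|$.

\begin{lemma}[Amplitude and phase]
\label{lem:wkb}
In the setting of Lemma~\ref{lem:entry}, let $K\ge1$ and
$\tau_1\le\tau\le\tau_1+\eps^{-K-1}$. Suppose that on $[\tau_1,\tau]$ the orbit lies
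in $\U$, with $\rho\le\eps^{K+3}$ and $Y\le2-\se$. Put
\[
\A(\tau)=\int_{-w_1/\se}^{-Y_1}\frac{\chi(u)\,du}{H(\se u)}
+\int_{\tau_1}^{\tau}\chi(Y)\,d\tau .
\]
Then $\log R(\tau)=\log R(0)+\Re\A(\tau)+\mathcal O(L)$, and each $x_i-x_j$ has
$\pi^{-1}\Im\A(\tau)+\mathcal O(L)$ zeros in $[0,\tau]$.
\end{lemma}

\begin{proof}
The strip $|Y+2|\le\se$ is crossed in bounded time, because $Y'\ge c\se$ there. It
contributes $\mathcal O(1)$ to all quantities in the statement. By the bound on
$\rho$, the proof of Lemma~\ref{lem:entry}(a) gives $1/2\le q\le2$ until this strip is
reached. In particular $\xi$ has no zero before it.

Outside the strip put $Z=P-Q/\chi$. Then
\[
|Z|\ge\tfrac12|Y^2-4|^{1/2}|Q|,\qquad
|(1/\chi)'|\le(1+|Y|)\,|Y'|\,|Y^2-4|^{-1/2}.
\]
The first inequality follows from $0<q\le2$ if $Y<-2$, and from
$\Im Z=Q\Im\chi$ if $|Y|<2$. Without its error terms, \eqref{eq:PQ} gives
$Z'=\chi Z-(1/\chi)'Q$. Including them, we obtain
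\[
\Bigl|\frac{Z'}Z-\chi\Bigr|\le\frac{2(1+|Y|)|Y'|}{|Y^2-4|}+
\begin{cases}C\rho/|WY|&\text{before }\tau_1,\\ C\rho/\eps&\text{after }\tau_1.\end{cases}
\]
The second term has integral $\mathcal O(1)$, by Lemma~\ref{lem:entry}(b) and the
hypotheses. The variable $Y$ increases before $\tau_1$. Afterwards it cannot exceed
$\sigma+C\eps^{K+5/2}$, so $Y'\ge-C\eps^{K+3}$. We may therefore replace $|Y'|$ by
$Y'$ in the first term at a cost $\mathcal O(1)$, and its integral is $\mathcal O(L)$.

Before $\tau_1$ we have $d\tau-dY/H=\mathcal O(\rho/|W|)\,d\tau$. Hence
Lemma~\ref{lem:entry}(b) gives $\int_0^\tau\chi\,d\tau=\A(\tau)+\mathcal O(1)$.
The ratio of $|Z|$ to $|P|+|Q|/(1+|Y|)$ lies between fixed powers of $\eps$, which
proves the amplitude formula. For $|Y|<2$, the angles $\arg Z$ and $\varphi$ pass
through multiples of $\pi$ at the same times and in the same direction. This proves
the formula for the number of zeros.
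\end{proof}

\subsection{An exactly solvable comparison problem}

Lemma~\ref{lem:wkb} locates the count only to within $\mathcal O(L)$. To find the
integer itself we use special solutions for the quadratic drift $H_2$. The next lemma
is a finite-interval form of the exactness of the supersymmetric WKB rule
\cite{infeld1951,comtet1985,dutt1986,gango2020}. We include a proof because we need
the bound \eqref{eq:refcone}.

\begin{lemma}[Comparison solutions]
\label{lem:exact}
Let $k>0$, and let $H_2>0$ on an interval $\J$ containing $[-2k,2k]$ in its interior.
Suppose that
\[
I_2(k):=\frac1\pi\int_{-2k}^{2k}\frac{\sqrt{k^2-Y^2/4}}{H_2(Y)}\,dY
\]
is an integer $n\ge1$, and that $|\gamma|(n+1)<1/2$. Then, along $Y'=H_2(Y)$, the
equation $Q''-YQ'+k^2Q=0$ has a solution $Q_n$ with exactly $n$ zeros for $Y\in\J$.
They lie in $|Y|\le2k$, and
\begin{equation}
0<YQ_n'/Q_n\le2k^2\qquad\text{for }Y\in\J,\ |Y|>2k .
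\label{eq:refcone}
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Completing the square.}
For real $j\in[0,n+1]$ put $K_j=j+\gamma j^2$ and $b_j=\frac12+\gamma j>0$. Since
$b_j^2=\frac14+\gamma K_j$, there is a constant $d_j$ such that
\begin{equation}
\frac{Y^2}4-k^2+K_jH_2(Y)=V_j(Y)^2-d_j,\qquad V_j=b_jY-\frac{\beta K_j}{2b_j}.
\label{eq:square}
\end{equation}
We have $V_0=Y/2$ and $d_0=k^2$. For $j>0$ the left side is positive at $Y=\pm2k$.
Hence, until $d_j$ first vanishes, the interval $\{V_j^2<d_j\}$ stays in $(-2k,2k)$.
Using $dK_j/dj=2b_j$ and integrating over this interval, we find
\[
\frac{d}{dj}\,\frac1\pi\int\frac{\sqrt{d_j-V_j^2}}{H_2}\,dY
=-\frac{b_j}\pi\int\frac{dY}{\sqrt{d_j-V_j^2}}=-1 .
\]
The differentiated quantity thus equals $n-j$. It is positive while $d_j>0$ and tends
to zero with $d_j$. Therefore $d_j>0$ for $j<n$, and $d_n=0$. For $Y\in\J$ with
$|Y|>2k$, \eqref{eq:square} gives $V_j^2>d_j\ge0$ for $0\le j\le n$. By continuity in
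$j$, $V_j$ has the sign of $Y$ there.

\smallskip
\textbf{Step 2: Factorization.}
Now let $j$ be an integer, and put $A_j^\pm=V_j\pm d/d\tau$. From \eqref{eq:square},
$V_j'=b_jH_2$ and $K_{j+1}-K_j=b_j+b_{j+1}$ we obtain
\[
A_j^+A_j^--d_j=A_{j+1}^-A_{j+1}^+-d_{j+1}.
\]
Set $\psi_{n+1}=0$, $\psi_n=\exp(-\int V_n\,d\tau)$ and $\psi_j=A_j^-\psi_{j+1}$ for
$j<n$. Downward induction gives $A_j^+\psi_j=d_j\psi_{j+1}$ and
$A_j^-A_j^+\psi_j=d_j\psi_j$. It follows that $Q_n=\psi_0\exp(\frac12\int Y\,d\tau)$
solves the required equation, with $Q_n'/Q_n=k^2\psi_1/\psi_0$. It also follows that
\begin{equation}
\psi_j=(V_j+V_{j+1})\psi_{j+1}-d_{j+1}\psi_{j+2},\qquad 0\le j<n .
\label{eq:rec}
\end{equation}

\smallskip
\textbf{Step 3: Signs and zeros.}
Let $Y\in\J$ and $|Y|>2k$. By downward induction in \eqref{eq:rec}, using
$d_{j+1}/|V_{j+1}|<|V_{j+1}|$, the quotient $\psi_j/\psi_{j+1}$ has the sign of $Y$
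and modulus at least $|V_j|$. The case $j=0$ gives \eqref{eq:refcone}.

The sequence $\psi_0,\dots,\psi_n$ therefore has $n$ sign changes for $Y<-2k$ and none
for $Y>2k$. By \eqref{eq:rec}, consecutive terms have no common zero, and the
neighbors of a vanishing inner term have opposite signs. So the number of sign changes
varies only at zeros of $\psi_0$, and by at most one at each. Hence $\psi_0$ has at
least $n$ zeros. It has no more, since $\psi_0/\psi_n$ is a polynomial in $Y$ of
degree $n$.
\end{proof}

\subsection{The entry-exit function}

For $\sigma>0$, $Y<\sigma$ and $Y\le2$, define
\begin{equation}
\Lambda_\sigma(Y)=\int_{-\infty}^Y\frac{\chi(u)\,du}{\sigma-u}
=-\chi-\ell\log(1-\chi/\ell)-\ell^{-1}\log(1-\ell\chi).
\label{eq:Lambda}
\end{equation}
Here $\chi=\chi(Y)$, $\ell=(\sigma-\sqrt{\sigma^2-4})/2$, and the logarithms are
continued from $\chi=0$. The second expression follows from the substitution
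$u=\chi+1/\chi$. The real part of $\Lambda_\sigma$ decreases for $Y<0$ and increases
for $Y>0$. Let $Y_*=Y_*(\sigma)$ be its positive zero if there is one, and let $Y_*=2$
otherwise. If $\sigma\le2$ the zero exists, because the real part diverges as
$Y\to\sigma$. Put
\[
\Phi(\sigma)=\frac1\pi\Im\Lambda_\sigma(Y_*).
\]
Both $Y_*$ and $\Phi$ are continuous and positive.

\begin{lemma}[The threshold]
\label{lem:Phi}
\begin{itemize}
\item[(a)] There is $\sigma_c\in(3,4)$ such that $Y_*<2$ for $\sigma<\sigma_c$,
$\Re\Lambda_{\sigma_c}(2)=0$, and $\Re\Lambda_\sigma(2)<0$ for $\sigma>\sigma_c$. For
$\sigma\ge\sigma_c$ we have $\Phi(\sigma)=\ell$.
\item[(b)] $\sigma\Phi(\sigma)\to1$ as $\sigma\to0$.
\item[(c)] Uniformly for $0<\sigma\le4$, we have $Y_*\ge c\sigma$,
$\Re\Lambda_\sigma\le-c$ on $[-Y_1,Y_*/2]$, and
\[
\Phi(\sigma)\asymp\int_{-Y_1}^{Y_*}\frac{du}{\sigma-u}
\asymp\int_{Y_*/2}^{Y_*}\frac{du}{\sigma-u}\asymp\frac1\sigma .
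\]
\end{itemize}
\end{lemma}

\begin{proof}
The function $\Re\chi(u)$ has the sign of $u$, while $\partial_\sigma[\sigma/(\sigma-u)]$
has the opposite sign. Hence $\sigma\Re\Lambda_\sigma(2)$ is strictly decreasing for
$\sigma>2$. By \eqref{eq:Lambda},
\[
\Re\Lambda_\sigma(2)=-\sigma\log(1-\ell)+\ell\log\ell-1 .
\]
This equals $0.076\ldots$ at $\sigma=3$ and $-0.105\ldots$ at $\sigma=4$; its zero is
$\sigma_c\approx3.27$. Since $\Im\Lambda_\sigma(2)=\pi\ell$, (a) follows.

For $\sigma\to0$ put $S=\int_{-2}^{Y_*}du/(\sigma-u)$. Formula \eqref{eq:Lambda} gives
$\Lambda_\sigma(-2)\to1-\pi/2$. Since $\Re\chi=u/2$ on $[-2,2]$,
\[
0=\Re\Lambda_\sigma(Y_*)=1-\frac\pi2+o(1)+\frac{\sigma S}2-\frac{Y_*+2}2 ,
\]
so $\sigma S\to\pi$. The bound $|\Im\chi(u)-1|\le u^2/4$ yields
$\pi\Phi=S+\mathcal O(1)$, which proves (b). Also, $\Re\Lambda_\sigma$ varies by
$\mathcal O(\sigma)$ on $[0,\sigma/2]$, and
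$\int_{-Y_1}^{\sigma/2}du/(\sigma-u)=\mathcal O(\log(1/\sigma))$. This proves (c) for
small $\sigma$. For the other values it follows by compactness.
\end{proof}

\subsection{The number of SAOs}

\begin{theorem}[Uniform SAO count]
\label{thm:main}
Consider system \eqref{eq:full} with $N\ge2$, under (C1)--(C3) and (ND). Fix
$\mu_0>1/m$, $\kappa>0$, $K\ge1$ and an exponent $\theta$ with
\begin{equation}
0<\theta<\mu_0-\tfrac12\quad(N=2),\qquad 0<\theta<\tfrac14(\mu_0-1)\quad(N\ge3).
\label{eq:theta}
\end{equation}
Let $w_0,\delta$ be sufficiently small, and let $w_1\in(0,w_0)$. Then there are
$C,\eps_0>0$ such that the following holds for $0<\eps<\eps_0$, all parameters with
$0<\alpha\le1/(1+\mu_0)$, all incoming orbits and all pairs $i\ne j$.
\begin{itemize}
\item[(i)] If $\sigma_c+\kappa\le\sigma\le\infty$, then
\begin{equation}
\lfloor I-E\rfloor\le n_{ij}\le\lfloor I+E\rfloor,
\label{eq:main1}
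\end{equation}
where
\begin{equation}
I=\frac1{2\pi}\int_{-2}^2\frac{\sqrt{4-Y^2}}{H(\se Y)}\,dY,\qquad
E=C\Bigl(\frac{\eps^{3/2}L^4}{\alpha^2}+\eps^\theta\Bigr).
\label{eq:I}
\end{equation}
Throughout this range $E=\mathcal O(\se L^4+\eps^\theta)$.
\item[(ii)] If $\eps^K\le\sigma\le4$ and $R(0)\ge\eps^K$, then
\begin{equation}
\Bigl|\frac{\beta\,n_{ij}}{\Phi(\sigma)}-1\Bigr|\le C\se\,L .
\label{eq:main2}
\end{equation}
\end{itemize}
In both cases the orbit leaves $\U$ in finite time.
\end{theorem}

\begin{proof}
In both parts $\alpha$ is at least a fixed power of $\eps$, so \eqref{eq:rho} holds
throughout $\U$. Choose $\delta_1$ so small that \eqref{eq:theta} remains true with
$\mu_1=(1-\delta_1)(1+\mu_0)-1$ in place of $\mu_0$. Take $Y_1$ from
Lemma~\ref{lem:entry}. Once $Y\ge-L$, the transient in \eqref{eq:rho} is exponentially
small, and we omit it.

\smallskip
\textbf{Part (i).}
Here $\alpha\ge c\se$, which gives the stated bound on $E$. The remaining constants are
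chosen in this order: $Y_0\in(2,5/2]$; then $\delta$ and $w_0$; then $w_1$; then a
large $M$; then a small $\alpha_0$; and finally $C$ and $\eps_0$. Put
\[
(Y_b,r)=\begin{cases}
(Y_0,\ \eps^{3/2}L^4/\alpha)&\text{if }\alpha\le\alpha_0,\\
(3,\ \eps^{3/2}L^4/\alpha+\eps^\theta)&\text{if }\alpha>\alpha_0.
\end{cases}
\]

\smallskip
\textbf{Step 1: The amplitude up to $Y_b$.}
We claim that for $-L\le Y\le Y_b$ the orbit is in $\U$ and
\begin{equation}
R\le\eps^M\quad(\alpha\le\alpha_0),\qquad
R\le\eps^{\mu_1/2}L^{C}\quad(\alpha>\alpha_0).
\label{eq:small}
\end{equation}
For $Y\le-Y_1$ this follows from Lemma~\ref{lem:entry}(c), with $\bar\alpha=\alpha_0$
or $\bar\alpha=1/(1+\mu_0)$. If $\alpha>\alpha_0$, the rest of the interval is crossed
in bounded time, and the claim follows from \eqref{eq:PQ}.

For $\alpha\le\alpha_0$ we first show that
\begin{equation}
\Re\int_{-w_1/\se}^{Y}\frac{\chi(u)\,du}{H(\se u)}\le-c_1T,\qquad
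T:=\frac1\alpha\log\Bigl(2+\frac\alpha\se\Bigr),\qquad -Y_1\le Y\le2,
\label{eq:gain}
\end{equation}
with $c_1>0$ independent of $Y_0$ and of the constants chosen after it. Suppose that
$\alpha/\se\ge x_1$, with $x_1$ large. Then $[-Y_1,2]$ contributes at most
$2(Y_1+2)/\alpha$. For $u\le-Y_1$ we have $\chi\le-1/|u|$, and $H\le2\alpha$ when
$\se|u|\le\alpha/C$. This range therefore contributes at most
\[
-\frac1{2\alpha}\log\frac{\min(\alpha/C,w_1)}{Y_1\se}
\le-\frac1{4\alpha}\log\frac\alpha\se .
\]
This gives \eqref{eq:gain} for large $x_1$. If $\alpha/\se\le x_1$, then $\sigma$ lies
in a compact subset of $(\sigma_c,\infty)$. By \eqref{eq:Hlin} the integral is
$\Lambda_\sigma(Y)/\beta+\mathcal O(L)$. By Lemma~\ref{lem:Phi}(a),
$\Re\Lambda_\sigma(Y)\le\max(\Re\Lambda_\sigma(-Y_1),\Re\Lambda_\sigma(2))\le-c$. So
\eqref{eq:gain} holds again.

As long as $\rho\le\eps^4$ and $-Y_1\le Y\le Y_0$, we have
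$Y'=(1+\mathcal O(\eps^3))H\asymp\alpha$. Lemma~\ref{lem:wkb} with $K=1$ then gives
$\log R\le-c_1T+\mathcal O(L)$ up to $Y=2-\se$. The passage from there to $Y_0$ adds
at most $C(Y_0-2+\se)/\alpha+C$. Fix $Y_0$ so that $C(Y_0-2)\le\frac12c_1\log2$. Then
$\log R\le-\frac12c_1T+\mathcal O(L)$. The function $T$ decreases with $\alpha$, so
$T\ge L/(3\alpha_0)$. For small $\alpha_0$ we obtain $R\le\eps^M$. With $M\ge5$ this
improves the assumed bound on $\rho$, and \eqref{eq:small} follows by continuation.

\smallskip
\textbf{Step 2: The comparison equation.}
Let $\J=[-L,\min(L,0.9\sigma)]$. By \eqref{eq:Hsize}, $H_2\ge c\alpha$ on $\J$.
Consider the condition
\begin{equation}
Y\in\J,\qquad \rho\le\se\,r/L .
\label{eq:S}
\end{equation}
It holds for $-L\le Y\le Y_b$ by \eqref{eq:small}. Under \eqref{eq:S} the orbit is in
the interior of $\U$, and $Y'=(1+\mathcal O(r/L))H_2(Y)$. After a change of time by a
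factor $1+\mathcal O(r/L)$, equation \eqref{eq:phi} becomes
\begin{equation}
Y'=H_2(Y),\qquad \varphi'=1-Y\sin\varphi\cos\varphi+\mathcal O(r).
\label{eq:cmp}
\end{equation}

Let $n$ be either $n_-=\lfloor I-E\rfloor$ or $n_+=\lfloor I+E\rfloor+1$. Then $n\ge1$
and $E\le|n-I|\le1+E$. Choose $k$ with $I_2(k)=n$, as follows. If $\alpha>\alpha_0$,
then $I_2(k)=k^2/\alpha+o(1)$. Since $\alpha<2/3$, there is a solution with
$1/4<k^2<2$. If $\alpha\le\alpha_0$, then $dI_2/dk\asymp1/\alpha$ for $|k-1|\le1/4$,
and there is a solution $k=1+\mathcal O(\alpha)$. In both cases, with
$\bar k=\max(1,k)$,
\begin{equation}
|Y|-4\bar k^2/|Y|\ge c_2|Y|\qquad\text{for }|Y|\ge Y_b,
\label{eq:gap}
\end{equation}
where $c_2>0$ depends only on $Y_0$ once $\alpha_0$ is small.

We have $I_2(1)=I+\mathcal O(\eps^{3/2}/\alpha^2)$ and $dI_2/dk\asymp1/\alpha$. Hence
$|1-k|\ge c\alpha E$. Choose the constant in $E$ so large that
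\[
\Delta:=1-k+\mathcal O(r)\quad\text{satisfies}\quad
\Delta\ge r\ \ (n=n_-),\qquad \Delta\le-r\ \ (n=n_+),
\]
where $\mathcal O(r)$ is the error term in \eqref{eq:cmp}.

Lemma~\ref{lem:exact} applies, since $\gamma n=\mathcal O(\se)$. Let $\varphi_n$ be
the argument of $Q_n'/k+\mathrm iQ_n$. It satisfies
$\varphi_n'=k-Y\sin\varphi_n\cos\varphi_n$. We normalize it so that
$\varphi_n\in(\pi/2,\pi)$ for $Y\le-Y_b$. Since $Q_n$ has $n$ zeros,
$\varphi_n\in(n\pi,n\pi+\pi/2)$ for $Y\ge Y_b$. For $p=\cot\varphi$ and
$p_n=\cot\varphi_n$ we have
\begin{equation}
(p-p_n)'=D\,(p-p_n)-\Delta\,(1+p^2),\qquad D:=Y-k(p+p_n).
\label{eq:diff}
\end{equation}
Moreover $0<Yp_n\le2k$ for $|Y|\ge Y_b$, by \eqref{eq:refcone}.

\smallskip
\textbf{Step 3: Ordering of the angles.}
On $-L\le Y\le-Y_b$, Lemma~\ref{lem:entry}(a) and \eqref{eq:gap} give $D\le-c_2|Y|$.
In the variation of constants formula for \eqref{eq:diff}, the initial difference
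therefore contributes $\mathcal O(e^{-cL^2})$ at $Y=-Y_b$. The forcing has a fixed
sign, and the last unit of time alone contributes at least $cr$ in modulus. Hence
$\varphi-\varphi_n$ has the sign of $\Delta$ at $Y=-Y_b$. Wherever
$\varphi=\varphi_n$ we have $(\varphi-\varphi_n)'=\Delta$. The sign thus persists as
long as \eqref{eq:S} holds.

\smallskip
\textbf{Step 4: The last crossing.}
For $Y\ge Y_b$ put $\varphi_b=n\pi+\operatorname{arccot}(2/Y)<\vartheta_n$. Call the
pair \emph{undecided} as long as
\[
\varphi_n<\varphi<\vartheta_n\quad(n=n_-),\qquad
\varphi_b<\varphi<\varphi_n\quad(n=n_+).
\]
We show that this phase, if present at $Y=Y_b$, ends before \eqref{eq:S} can fail.
During it, $|p|\le C/Y$, $D\ge c_2Y$ and $D=Y+\mathcal O(1/Y)$. By \eqref{eq:diff},
$|p-p_n|'\ge D|p-p_n|+r$. Since $p-p_n$ is bounded,
\begin{equation}
\int D\,d\tau\le\log(1/r)+C
\label{eq:dur}
\end{equation}
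over the undecided phase. Thus $\int Y\,d\tau\le CL$ and $Y^2\le Y_b^2+C\alpha L$.
Because $\sqrt{\alpha L}=o(\sigma)$ and $\sigma>3$, the variable $Y$ stays in the
interior of $\J$.

For every pair, \eqref{eq:PQ} gives $(\log|P+\mathrm iQ|)'\le Y+\mathcal O(r)$. There
are three cases.
\begin{itemize}
\item If $\alpha\le\alpha_0$, then $R\le\eps^{M-C}$, with $C$ depending only on $c_2$.
We choose $M\ge C+5$.
\item If $\alpha>\alpha_0$ and $N\ge3$, then $\int d\tau/Y=\mathcal O(\log L)$, and
\eqref{eq:dur} gives $\int Y\,d\tau\le\theta L+\mathcal O(\log L)$. Hence
$\rho\le\eps^{\mu_1/2-\theta}L^C$.
\item If $\alpha>\alpha_0$ and $N=2$, the only pair is the undecided one. It satisfies
$Q'/Q=\mathcal O(1/Y)$ and $|P|\le C|Q|$. Hence $R\le\eps^{\mu_1/2}L^C$ and
$\rho\le\eps^{\mu_1}L^C$.
\end{itemize}
In each case $\rho=o(\se\,r/L)$, by the choice of $M$ and $\mu_1$. So \eqref{eq:S}
persists, and by \eqref{eq:dur} the undecided phase ends. By Step~3 it cannot end with
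$\varphi=\varphi_n$.

For $n=n_-$ we conclude that $\varphi$ reaches $\vartheta_n$ in the interior of $\U$.
By \eqref{eq:count}, $n_{ij}\ge n_-$.

For $n=n_+$ we conclude that $\varphi\le\varphi_b$ at some time with $Y\ge Y_b$. We
now return to the original time $\tau$, and use only \eqref{eq:rho}. At $Y=Y_0$ we have
$Y'\ge c\se-C\delta\se>0$, so $Y\ge Y_0$ from then on. Also $Y'\ge-CW$. At $q=2$ the
bracket in \eqref{eq:q} is thus at least $1-4/Y_0^2-C\se-C\delta>0$. Hence
$\varphi\le\varphi_b<\vartheta_n$ as long as the orbit is in $\U$, and
$n_{ij}\le n_+-1$. This proves \eqref{eq:main1}.

\smallskip
\textbf{Step 5: Exit.}
Suppose that the orbit never leaves $\U$. In the sector $q\le1/2$, $Y\ge Y_0$, we have
$\varphi'\ge c$ by \eqref{eq:phi}. By \eqref{eq:q}, the sector cannot be left through
$q=1/2$. Each visit therefore carries $\varphi$ across a multiple of $\pi$. Since
$\varphi$ is bounded above, eventually $Q\neq0$ and $q>1/2$. Then
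$Q'/Q\ge c/Y\ge c\se$, so $Q$ is unbounded. This is a contradiction.

\smallskip
\textbf{Part (ii).}
Let $\tilde Y(\tau)=\sigma-(\sigma+Y_1)e^{-\beta(\tau-\tau_1)}$, and define $\tau_*$
by $\tilde Y(\tau_*)=Y_*$. Put $\tau_-=\tau_*-C_1L/\sigma$, with $C_1$ large. By
Lemma~\ref{lem:Phi}(c), $\beta(\tau_--\tau_1)\asymp1/\sigma$ and
$\tilde Y(\tau_-)\ge Y_*/2$. In particular $\tau_--\tau_1\le\eps^{-K-1}$.

\smallskip
\textbf{Step 1: The count up to $\tau_-$.}
Lemma~\ref{lem:entry}(c), with small $\bar\alpha$, gives $R(\tau_1)\le\eps^{K+4}$. As
long as $\tau\le\tau_-$ and $\rho\le\eps^{K+3}$, equation \eqref{eq:Hlin} yields
\[
(\sigma-Y)'=-\beta(1+\mathcal O(\se))(\sigma-Y)+\mathcal O(\eps^{K+3}),
\]
and hence
\begin{equation}
|Y-\tilde Y|\le C\se\,e^{-\beta(\tau-\tau_1)/2}+C\eps^{K+5/2}.
\label{eq:Ytilde}
\end{equation}
For $\sigma\le3$ we have $Y_*\le2-c$. For $\sigma\ge3$ we have $\tilde Y'\ge\beta$ up
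to $\tau_*$. In both cases $Y\le2-\se$, and $\tilde Y$ has speed $\asymp\beta$
whenever it is near $\pm2$. Since
$|\chi(Y)-\chi(\tilde Y)|\le C|Y-\tilde Y|\,|\tilde Y^2-4|^{-1/2}$, it follows that
$\int|\chi(Y)-\chi(\tilde Y)|\,d\tau=\mathcal O(1)$. Using \eqref{eq:Hlin} in the
first integral of $\A$, we obtain
\[
\A(\tau)=\Lambda_\sigma(\tilde Y(\tau))/\beta+\mathcal O(L),
\]
with a constant independent of $C_1$.

If $\tilde Y\le Y_*/2$, then $\Re\Lambda_\sigma(\tilde Y)\le-c$. Otherwise
\begin{equation}
\frac{\Re\Lambda_\sigma(\tilde Y(\tau))}\beta
=\frac{\Re\Lambda_\sigma(Y_*)}\beta-\int_\tau^{\tau_*}\frac{\tilde Y}2\,d\tau
\le-cC_1L .
\label{eq:bal}
\end{equation}
For large $C_1$, Lemma~\ref{lem:wkb} gives $R\le\eps^{K+4}$. This improves the assumed
bound on $\rho$. It also keeps the orbit in $\U$, since $\alpha\ge c\eps^{K+1/2}$. The
estimates therefore hold up to $\tau_-$. As $0\le\Im\chi\le1$, the number of zeros up
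to that time is
\begin{equation}
\Phi(\sigma)/\beta+\mathcal O(L/\sigma).
\label{eq:partial}
\end{equation}

\smallskip
\textbf{Step 2: Growth after $\tau_-$.}
By \eqref{eq:Ytilde}, $Y(\tau_-)=\tilde Y(\tau_-)+o(\sigma)$. So
$Y(\tau_-)\in[c_3\sigma,2\sigma]$ for an absolute constant $c_3\in(0,1/2)$. On this
interval \eqref{eq:rho} gives $\rho\le C\delta\sigma\se$. By \eqref{eq:Hlin}, $Y$
therefore stays in the interval while the orbit is in $\U$, if $\delta$ is small.

Put $c_4=c_3/64$ and $\mathcal E=P^2-c_4\sigma PQ+Q^2\asymp P^2+Q^2$. Since $Y\le8$,
\[
\mathcal E'=(2Y-c_4\sigma)P^2-c_4\sigma YPQ+c_4\sigma Q^2
+\mathcal O(\delta\sigma)\,\mathcal E\ \ge\ c\sigma\,\mathcal E .
\]
Hence the orbit leaves $\U$. Moreover, once $R$ exceeds a fixed power of $\eps$, it
leaves within a time $\mathcal O(L/\sigma)$. Since $\varphi'$ is bounded, there are
$\mathcal O(L/\sigma)$ zeros during that time.

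\smallskip
\textbf{Step 3: The remaining zeros.}
If $\sigma\le\sigma_c$, then $\Re\Lambda_\sigma(Y_*)=0$. The identity in
\eqref{eq:bal}, Lemma~\ref{lem:wkb} and $R(0)\ge\eps^K$ give $R(\tau_-)\ge\eps^C$. By
Step~2 there are $\mathcal O(L/\sigma)$ zeros after $\tau_-$.

If $\sigma>\sigma_c$, then $Y(\tau_-)=2-\mathcal O(\se L)$, and $Y'\ge c\se$ for
$1\le Y\le3$. After a time $\mathcal O(L)$ we thus have $Y\ge2+\se$ until the exit.
From then on, while $\rho\le\eps^{K+3}$, equation \eqref{eq:phi} gives $\varphi'<0$ at
$\varphi\equiv\pi/4\pmod\pi$. So at most one zero occurs in this period. Once $\rho$
exceeds $\eps^{K+3}$, Step~2 applies by \eqref{eq:rho}.

In both cases \eqref{eq:partial} is the total count. Since
$\Phi(\sigma)/\beta\asymp1/(\sigma\se)$, this proves \eqref{eq:main2}.
\end{proof}

\begin{remark}[A fixed ratio]
\label{rem:fixed}
For a fixed system with $\mu>1/m$, part (i) applies with any $\mu_0\in(1/m,\mu)$.
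Taylor expansion in \eqref{eq:I} gives
\begin{equation}
I=\mu+1+\eps I_1+\mathcal O(\eps^2),\qquad
I_1=\Bigl(\partial_\eps+\tfrac12\partial_W^2\Bigr)\frac1H\Big|_{W=\eps=0}.
\label{eq:I1}
\end{equation}
If $\mu\notin\mathbb N$, then $\nS=\lfloor\mu\rfloor$. This is the count of
\cite{kristiansen2023,pedersen2026}, now for every $N$. Suppose instead that $\mu$ is
an integer, with $\mu\ge2$ for $N=2$ or $\mu\ge6$ for $N\ge3$. We may then take
$\theta>1$, so that $E=o(\eps)$. Hence $\nS=\mu$ if $I_1>0$, and $\nS=\mu-1$ if
$I_1<0$. In the other integer cases the theorem gives $\nS\in\{\mu-1,\mu\}$.
\end{remark}

\begin{remark}[Large ratios]
\label{rem:large}
In the range of part (i), replacing $H$ by $\alpha-\beta Y$ gives
\[
I=\frac2{\alpha+\sqrt{\alpha^2-4\beta^2}}+\mathcal O(\eps/\alpha^2).
\]
For $1\ll\mu\ll\eps^{-1/2}$ this is $I=\mu+1+\nu^2\eps\mu^3(1+o(1))$. The rule
$\lfloor\mu\rfloor$ is therefore correct to within one for $\mu\ll\eps^{-1/3}$. For
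$\mu\gg\eps^{-1/3}$, in the range of part (i), it undercounts by an unbounded amount.
In the range of part (ii), $\alpha\,\nS=\sigma\Phi(\sigma)+o(1)$. The factor
$\sigma\Phi(\sigma)$ is about $1.12$ at $\sigma_c$, and it returns to $1$ as
$\sigma\to0$ by Lemma~\ref{lem:Phi}(b).
\end{remark}

\begin{remark}[Order of the cells]
If $[I-E,I+E]$ contains no integer in part (i), all pairs cross exactly
$\lfloor I\rfloor$ times, and they do so before the exit. The order of
$x_1,\dots,x_N$ at the exit is then the initial order if $\lfloor I\rfloor$ is even,
and its reverse if $\lfloor I\rfloor$ is odd. For two cells at a fixed node, the role
of parity is described in \cite{vo2026}.
\end{remark}

\section{Integer ratios in coupled FitzHugh-Nagumo cells}
\label{sec:fhn}

The model of \cite{kristiansen2023} is
\[
\dot x_i=-x_i^3+3x_i-y_i+d\,(x_j-x_i),\qquad \dot y_i=\eps(x_i-c),
\qquad\{i,j\}=\{1,2\},
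\]
with parameters $d<0$ and $c$. Conditions (C1)--(C3) and (ND) hold at
$x^*=\sqrt{1-2d/3}$, with $\Omega=-3x^*/d$. On the synchronous slow manifold,
$\omega=1$ and $W=3(x^{*2}-x^2)$. Write $\dot x=\eps\phi(x,\eps)$ there. Then
$H=-6x\phi$, and invariance gives $(3-3x^2-\eps\phi_x)\phi=x-c$. Hence
\[
\frac1H=\frac{x^2-1+\eps\phi_x/3}{2x(x-c)},\qquad \phi(x,0)=\frac{x-c}{3-3x^2}.
\]
Put $\bar\mu=\mu+1$, $z=x^{*2}-1>0$ and $\zeta=z/x^{*2}$, so that
$2x^*(x^*-c)=z/\bar\mu$. At $W=\eps=0$ we find $\phi_x=-\mu/(3z\bar\mu)$, and
therefore $\partial_\eps(1/H)=-\mu/(9z^2)$.

For the second derivative put $X=x^2$ and $B(X)=2X-2c\sqrt X$. At $\eps=0$ we have
$1/H=(X-1)/B$ and $\partial_W^2=\frac19\partial_X^2$. At $x^*$,
\[
B=\frac z{\bar\mu},\qquad B_X=1+\frac\zeta{2\bar\mu},\qquad
zB_{XX}=\frac\zeta2\Bigl(1-\frac\zeta{2\bar\mu}\Bigr),
\]
and
\[
\tfrac12\partial_W^2\frac1H
=\frac{\bar\mu^2}{9z^2}\Bigl(B_X(\bar\mu B_X-1)-\tfrac12zB_{XX}\Bigr).
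\]
Adding the two contributions in \eqref{eq:I1} gives
\[
9z^2I_1=\mu^2(\mu+2)+\tfrac14\zeta(\mu+1)(3\mu+1)+\tfrac38\zeta^2(\mu+1)>0 .
\]
By Remark~\ref{rem:fixed}, for every $d<0$ and every integer $\mu\ge2$, incoming
orbits perform exactly $\mu$ SAOs when $\eps$ is small. For these orbits the count of
\cite{kristiansen2023} thus holds on the whole range $\mu>1$, with no exceptional
values.

\section{SAOs in a network of Curtu populations}
\label{sec:curtu}

An $N$-population version of the model of \cite{curtu2010}, in the form used in
\cite{pedersen2026}, is
\[
\dot u_i=-u_i+S\Bigl(I_{\rm app}+u_i-b\sum_{j\ne i}u_j-a_i\Bigr),\qquad
\dot a_i=\eps(cu_i-a_i).
\]
Here $b,c,r>0$ are model parameters, and $S$ is a logistic function with
$S'=rS(1-S)$. At synchronous points $f_1=S'-1$, $f_2=-bS'$ and $f_y=-S'$. Assume
$r(1+b)>4$. Then $f_1=f_2$ at the root $u^*>1/2$ of $r(1+b)u(1-u)=1$. There
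$du/da=-1/(Nb)$ along the synchronous critical curve, so
$\Omega=r(1+b)(2u^*-1)/(Nb)>0$. All our conditions hold, and \eqref{eq:mu} and
\eqref{eq:nu} become
\[
\alpha^*=\frac{r(1+b)^2(2u^*-1)}{Nbc}\,(I_0-I_{\rm app}),\qquad
\nu=\Bigl(1+\frac c{Nb}\Bigr)\sqrt{\frac{1+b}c},
\]
where $I_0=S^{-1}(u^*)+(c+(N-1)b-1)u^*$.

Raising $I_{\rm app}$ towards $I_0$ moves the network through both regimes of
Theorem~\ref{thm:main}. The threshold lies at $\alpha^*\sim\sigma_c\nu\se$. For the
two-population parameters of \cite{pedersen2026} the equilibrium is reported to be a
saddle-focus, so $\sigma<2$. The asymptotic regime relevant to that example is
therefore that of part (ii).

\section{Discussion}
\label{sec:discussion}

For incoming orbits, Theorem~\ref{thm:main} reduces the SAO count to one scalar
function $H$ on the synchronous slow manifold. The threshold $\sigma_c$ separates two
ways in which the oscillations end. Above it, the transverse eigenvalues become real
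while the cells are still close together. Below it, the asymmetry grows large while
the cells are still rotating around synchrony. The threshold is not at the focus-node
transition $\sigma=2$.

The count is asymptotic to $1/\alpha$ at both ends of the transition, although the
mechanisms differ (Remark~\ref{rem:large}). This is consistent with the simulations in
\cite{kristiansen2023}, where $\lfloor\mu\rfloor$ shows only minor discrepancies in
the saddle-focus range.

Some questions remain. We have not treated $\mu\le1/m$, where the nonlinear terms need
not be small in the oscillatory region. Two values of the count remain possible if
$I$ is within $E$ of an integer, in particular at the low integer ratios excluded in
Remark~\ref{rem:fixed}. The pair equations rely on exact symmetry. Finally, the
theorem stops at the boundary of the tube. Whether the orbit then makes a large
excursion and returns, so that an MMO results, depends on the nonlinear terms and on
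the global geometry of the model.

\end{document}
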